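\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Forward Backward Characterization of Optimal Strategies in a Jump Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Santacroce, Siri and Trivellato described the strategy maximizing expected utility by a forward backward system. Their market is driven by a Brownian motion and a Poisson process, the coefficients and the liability are bounded, and the utility is a $C^3$ function on the real line with absolute risk aversion bounded away from zero. We give a short proof of their theorem and, under their hypotheses, of its converse. Both follow from one application of the It\^o isometry and one explicit It\^o expansion. The direct theorem turns out to need none of the integrability conditions that were imposed on the utility and the marginal utility of terminal wealth.
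\end{abstract}

\section{Introduction}

Expected utility maximization in continuous time goes back to Merton \cite{M}. Convex duality settles the existence of an optimizer in great generality (\cite{KS}, \cite{Sch}), while for the classical utilities the optimizer can be read off from a backward stochastic differential equation \cite{HIM}. For a general utility $U$, Horst, Hu, Imkeller, R\'eveillac and Zhang \cite{HHIRZ} replaced this equation by a fully coupled forward backward system. Their idea is to add to the optimal wealth $X$ a process $Y$, ending at the liability, such that $U'(X+Y)$ is a martingale. It was carried over from Brownian models to continuous semimartingales in \cite{ST} (see also \cite{MT}, where duality is used), and to a jump diffusion by Santacroce, Siri and Trivellato \cite{SST}.

In this paper we give a simpler proof of the main results of \cite{SST}, namely Theorem 3.1 (an optimal strategy yields a solution of the system) and Theorem 3.2 (a suitably integrable solution yields an optimal strategy). The proofs in \cite{SST} follow the plan of \cite{HHIRZ}. The direct part starts from a formula for the derivative of the expected utility along $\pi^*+\epsilon h$, whose proof is referred to \cite{ST}. It continues with an It\^o expansion for $(U')^{-1}$, an integration by parts, and the verification that three stochastic integrals are martingales. The converse is a separate argument, with a second It\^o expansion, a stochastic exponential, Girsanov's theorem and a Burkholder--Davis--Gundy estimate under the new measure.

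Three observations shorten this route. First, the It\^o isometry represents the pairing of marginal utility with trading gains as a scalar product with one process $\Lambda$. This serves both theorems, with no integration by parts, maximal inequality or change of measure. Second, we move the optimal strategy \emph{towards} strategies with bounded terminal wealth, instead of adding a perturbation to it. The utility is then integrable automatically, and since the target can be multiplied by any constant, Fatou's lemma already forces $\Lambda=0$. Third, the drift of $Y$ never has to be computed from $(U')^{-1}$, because the expansion of $U'(X+Y)$ identifies it. As a by-product, the condition on perturbed strategies that was added in \cite{SST} disappears. A short supplement, not needed for the theorems of \cite{SST}, also removes the square integrability of the marginal utility from the direct theorem.

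Several ingredients are borrowed. The definition of $Y$ is that of \cite{HHIRZ}. The monotonicity argument defining the feedback function, and the use of risk aversion to obtain admissibility, are as in \cite{SST}. The equation $\Lambda=0$ is the condition of the stochastic maximum principle; for positive wealth, {\O}ksendal and Sulem \cite[Proposition 2.3]{OS} deduce its equivalence with optimality from general maximum principles. The isometry is used in this context, under the name of duality formula, by Sjursen \cite{Sj}, who follows \cite{MOZ} and assumes uniform integrability along perturbations. Convex variations \cite[Chapter II]{ET} are classical, and so is the use of bounded gains to test for a martingale measure. Our contribution is the way these are combined; no result of the works just mentioned is used in the proofs.

Section 2 describes the model and proves the optimality criterion. Section 3 contains the two main theorems. Section 4 shows that the same proofs cover the pure jump model.

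\section{Market model and preliminary results}

Let $W$ be a standard Brownian motion and $N$ an independent Poisson process of intensity $\nu>0$ on a finite interval $[0,T]$, and put $n_t=N_t-\nu t$. We work with their completed natural filtration $(\F_t)$ and with c\`adl\`ag versions of martingales. Relations between integrands hold $d\mathbb P\otimes dt$-a.e., and $\HH$ is the space of predictable $h$ with $\E\int_0^Th_t^2dt<\infty$.

The interest rate is zero and the risky asset follows
$$
dS_t=S_{t^-}dR_t,\qquad dR_t=\mu_tdt+\sigma_tdW_t+\eta_tdn_t,
$$
where $\mu,\sigma,\eta$ are bounded and predictable and $\eta>-1$. For $h\in\HH$, the gain $X^{0,h}_t=\int_0^th_sdR_s$ is square integrable. Given an initial capital $x$, the admissible strategies are $\Pi_x=\HH$, and $X^\pi=x+X^{0,\pi}$ is the wealth of $\pi$.

Let $H$ be bounded and $\F_T$-measurable, and let $U\in C^3(\R)$ be strictly increasing and strictly concave, so that $U'>0$. A strategy is \emph{optimal} if it attains
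\begin{equation}\label{problem}
\sup_{\pi\in\Pi_x}\E[U(X_T^\pi+H)].
\end{equation}
The expectations exist in $[-\infty,\infty)$, because $U$ lies below an affine function. We keep the labels of \cite{SST} for the following conditions, in which $\xi$ is a random variable to be specified:
\begin{description}
\item[(H1)] $-U''\ge kU'$ on $\R$, for some constant $k>0$;
\item[(H2)] $\E[U'(\xi)^2]<\infty$;
\item[(H3)] $\E|U(\xi)|<\infty$.
\end{description}
Condition (H3) is listed only for comparison and will never be assumed.

Besides the It\^o isometry, we use three standard facts (see \cite{JS}).
\begin{description}
\item[(a)] \emph{Representation} \cite[Theorem III.4.34]{JS}. Every martingale has a differential $\beta\,dW+\gamma\,dn$, with $\beta,\gamma$ predictable and $\int_0^T(\beta_t^2+|\gamma_t|)dt<\infty$ a.s. If the martingale is square integrable, then $\beta,\gamma\in\HH$.
\item[(b)] \emph{Compensation.} For a predictable set $A$ we have $\E\int_0^T1_AdN=\nu\E\int_0^T1_Adt$. Thus a relation between predictable processes which holds at all jump times of $N$ holds a.e.
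\item[(c)] \emph{It\^o's formula.} Call $V$ an It\^o process if $dV=b\,dt+p\,dW+q\,dN$, with $b,p,q$ predictable and $\int_0^T(|b_t|+p_t^2)dt<\infty$ a.s. The $dN$ integral is a finite sum, and the coefficients are a.e. unique. If $\varphi$ is $C^2$ on an open interval containing the values of $V$ and $V_-$, then $\varphi(V)$ is an It\^o process and
$$
d\varphi(V)=\big(\varphi'(V_-)b+\tfrac12\varphi''(V_-)p^2\big)dt+\varphi'(V_-)p\,dW+\big(\varphi(V_-+q)-\varphi(V_-)\big)dN .
$$
\end{description}

The following criterion is all that the main theorems need to know about problem \eqref{problem}.

\begin{proposition}\label{criterion}
Let $\pi^*\in\Pi_x$ and let $\xi=X_T^{\pi^*}+H$ satisfy (H2). Define $\alpha$ and $\beta,\gamma,\Lambda\in\HH$ by
\begin{equation}\label{alpha}
\alpha_t=\E[U'(\xi)|\F_t],\qquad d\alpha=\beta\,dW+\gamma\,dn,\qquad \Lambda=\alpha_-\mu+\beta\sigma+\gamma\eta\nu .
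\end{equation}
Then $\pi^*$ is optimal if and only if $\Lambda=0$.
\end{proposition}

\begin{proof}
For every $h\in\HH$,
\begin{equation}\label{pairing}
\E\big[U'(\xi)X_T^{0,h}\big]
=\E\Big[\alpha_T\int_0^Th\mu\,dt\Big]+\E\Big[\alpha_T\int_0^Th(\sigma\,dW+\eta\,dn)\Big]
=\E\int_0^Th\Lambda\,dt .
\end{equation}
Here the first term is computed by Fubini's theorem and conditioning on $\F_t$, and the second by the It\^o isometry.

Suppose $\Lambda=0$. For $\pi\in\Pi_x$, concavity gives $U(X_T^\pi+H)\le U(\xi)+U'(\xi)X_T^{0,\pi-\pi^*}$. The last term has mean zero by \eqref{pairing}, so $\pi^*$ is optimal.

Suppose now that $\pi^*$ is optimal. Comparison with the strategy $0$ shows that $U(\xi)$ is integrable. Let $\pi\in\Pi_x$ be such that $\zeta=X_T^\pi+H$ is bounded. For $0<\epsilon\le1$, concavity gives
$$
\frac{U(\xi+\epsilon(\zeta-\xi))-U(\xi)}{\epsilon}\ \ge\ U(\zeta)-U(\xi)\in L^1 .
$$
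The left side has nonpositive mean, since $(1-\epsilon)\pi^*+\epsilon\pi$ is admissible. By Fatou's lemma, its limit as $\epsilon\downarrow0$ is integrable and
\begin{equation}\label{fatou}
\E[U'(\xi)(\zeta-\xi)]\le0 .
\end{equation}
Put $h=\sgn\Lambda$ and $\tau_m=\inf\{t:|X_t^{0,h}|>m\}\wedge T$, so that $|X^{0,h}_{\tau_m}|\le m+\|\eta\|_\infty$. We may therefore choose $\pi=c\,h1_{[0,\tau_m]}$ with any $c>0$, and \eqref{pairing} turns \eqref{fatou} into
$$
c\,\E\int_0^{\tau_m}|\Lambda|\,dt\le\E\int_0^T\pi^*\Lambda\,dt<\infty .
$$
Letting $c\to\infty$ and then $m\to\infty$ gives $\Lambda=0$.
\end{proof}

\begin{remark}
The necessary condition in \cite{SST} assumes that, for every bounded predictable $h$, (H3) holds for $X_T^{\pi^*+\epsilon h}+H$ with some $\epsilon>0$. This is a real restriction. Take $\mu=\eta=H=0$, $\sigma=1$ and $U'(y)=e^{-y-y^3}$. Then $\pi^*=0$ is optimal and (H1), (H2) hold, but $\E|U(x+\epsilon W_T)|=\infty$ for every $\epsilon>0$.
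\end{remark}

\section{Jump-diffusion model}

Throughout this section $\sigma^2>0$ and (H1) holds; in particular $U''<0$. For $w=(v,z,\psi,\eta,\mu,\sigma)\in\R^6$ and $\pi\in\R$, set
\begin{align*}
B(w,\pi)&=U''(v)(z+\pi\sigma),\qquad \Gamma(w,\pi)=U'(v+\psi+\pi\eta)-U'(v),\\
F(w,\pi)&=U'(v)\mu+B(w,\pi)\sigma+\Gamma(w,\pi)\eta\nu,\\
g(w,\pi)&=\Big(\frac{\Gamma(w,\pi)}{U''(v)}-\psi\Big)\nu+\frac12\frac{U'''(v)}{U''(v)}(z+\pi\sigma)^2+\pi(\mu-\eta\nu).
\end{align*}
The function $F$ is $C^1$. For $\sigma\ne0$ we have $\partial_\pi F\le U''(v)\sigma^2<0$, a bound independent of $\pi$, so $F(w,\cdot)$ has exactly one zero $G(w)$. By the ordinary implicit function theorem, $G$ is $C^1$ on $\{\sigma\ne0\}$, which is the meaning of ``smooth'' in \cite{SST}.

Writing $\Theta_t=(X_{t^-}+Y_{t^-},Z_t,\Psi_t,\eta_t,\mu_t,\sigma_t)$, the system (3.6)--(3.7) of \cite{SST} reads
\begin{align}
X_t&=x+\int_0^tG(\Theta_s)(\mu_sds+\sigma_sdW_s+\eta_sdn_s),\label{forward}\\
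Y_t&=H+\int_t^Tg\big(\Theta_s,G(\Theta_s)\big)ds-\int_t^T(Z_sdW_s+\Psi_sdn_s).\label{backward}
\end{align}
A solution consists of c\`adl\`ag adapted $X,Y$ and predictable $Z,\Psi$ satisfying these equations, the $dW$ integrands being a.s. in $L^2[0,T]$ and the other integrands a.s. in $L^1[0,T]$.

One computation serves both theorems. Suppose that $dX=\pi\,dR$ and $dY=-f\,dt+Z\,dW+\Psi\,dn$, for any predictable $\pi,f,Z,\Psi$ such that the integrals exist. Then
$$
d(X+Y)=\big(\pi(\mu-\eta\nu)-\Psi\nu-f\big)dt+(Z+\pi\sigma)dW+(\Psi+\pi\eta)dN,
$$
and (c) gives, with $B,\Gamma,g$ evaluated at $(\Theta,\pi)$,
\begin{equation}\label{ito}
dU'(X+Y)=\big(U''(X_-+Y_-)(g-f)-\Gamma\nu\big)dt+B\,dW+\Gamma\,dN .
\end{equation}
If $U'(X+Y)$ is the martingale $\alpha$ of \eqref{alpha}, we compare \eqref{ito} with $d\alpha=-\gamma\nu\,dt+\beta\,dW+\gamma\,dN$. We find $B=\beta$ and $\Gamma=\gamma$, and therefore
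\begin{equation}\label{match}
f=g(\Theta,\pi),\qquad \Lambda=F(\Theta,\pi).
\end{equation}

The next result contains Theorem 3.1 of \cite{SST}.

\begin{theorem}\label{direct}
Assume $\sigma^2>0$ and (H1). Let $\pi^*\in\Pi_x$ be optimal and let $\xi=X_T^{\pi^*}+H$ satisfy (H2). Then \eqref{forward}--\eqref{backward} has a solution $(X,Y,Z,\Psi)$ with
$$
\pi^*=G(\Theta),\qquad X=X^{\pi^*}.
$$
Moreover, $U'(X+Y)$ is a martingale and $\Psi\in\HH$.
\end{theorem}

\begin{proof}
Take $\alpha$ from \eqref{alpha}. We first check that $(U')^{-1}(\alpha)$ is an It\^o process whose jumps can be compensated, a point left implicit in \cite{SST}. For all $y,v\in\R$,
\begin{equation}\label{ara}
U'(y)\ge k(v-y)U'(v).
\end{equation}
This is trivial if $y\ge v$, and otherwise follows from $U'(y)\ge-\int_y^vU''\ge k\int_y^vU'$. Letting $y\to-\infty$ or $v\to\infty$ shows that $U'$ maps $\R$ onto $(0,\infty)$. Its inverse is $C^2$, since $U''<0$.

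Let $M_t=1/k+\E[\,|\xi|\,|\F_t]$. Conditioning \eqref{ara}, with $(y,v)=(\xi,M_t)$, on $\F_t$ gives $\alpha\ge U'(M)$. Hence the paths of $\alpha$ are bounded away from zero, and by (c) the process $V=(U')^{-1}(\alpha)$ has a differential $b\,dt+p\,dW+q\,dN$. We also get $V\le M$, while \eqref{ara} with $(y,v)=(V_t,0)$ gives $-V\le\alpha/(kU'(0))$. So $|V|$ is dominated by the square integrable martingale $K=M+\alpha/(kU'(0))$. If $\kappa\in\HH$ is the $dn$ integrand of $K$, then at every jump time of $N$
\begin{equation}\label{jumps}
|q|=|V-V_-|\le K+K_-=2K_-+\kappa .
\end{equation}
By (b), $|q|\le2K_-+\kappa$ a.e., so $q\in\HH$.

Now put $X=X^{\pi^*}$, $Y=V-X$, $Z=p-\pi^*\sigma$ and $\Psi=q-\pi^*\eta\in\HH$. Then $Y_T=H$, $U'(X+Y)=\alpha$, and $dY=-f\,dt+Z\,dW+\Psi\,dn$ for some $f$. By \eqref{match} and Proposition \ref{criterion}, $F(\Theta,\pi^*)=\Lambda=0$, that is, $\pi^*=G(\Theta)$. This gives \eqref{forward}, and the identity $f=g(\Theta,\pi^*)$ in \eqref{match} gives \eqref{backward}.
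\end{proof}

The converse is Theorem 3.2 of \cite{SST}, with (H3) omitted. As in that paper, it requires $\sigma^{-1}$ to be bounded.

\begin{theorem}\label{converse}
Assume (H1) and let $\sigma^{-1}$ be bounded. Let $(X,Y,Z,\Psi)$ solve \eqref{forward}--\eqref{backward}, with $Z\in\HH$ and with $\xi=X_T+H$ satisfying (H2). Suppose that $\alpha=U'(X+Y)$ is a martingale and that $\int_0^\cdot d\alpha/\alpha_-$ is a square integrable martingale. Then $\pi^*=G(\Theta)$ belongs to $\Pi_x$ and is optimal.
\end{theorem}

\begin{proof}
By \eqref{ito}, the $dW$ integrand of $\int_0^\cdot d\alpha/\alpha_-$ is $B(\Theta,\pi^*)/\alpha_-$, which therefore lies in $\HH$. By (H1),
$$
|Z+\pi^*\sigma|=\frac{|B(\Theta,\pi^*)|}{|U''(X_-+Y_-)|}\le\frac{|B(\Theta,\pi^*)|}{k\alpha_-}.
$$
Since $Z\in\HH$ and $\sigma^{-1}$ is bounded, $\pi^*\in\Pi_x$. Now $X=X^{\pi^*}$ by \eqref{forward}, and $\alpha_T=U'(\xi)$, so $\alpha$ is the martingale in \eqref{alpha}. By \eqref{match}, $\Lambda=F(\Theta,G(\Theta))=0$, and Proposition \ref{criterion} shows that $\pi^*$ is optimal.
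\end{proof}

This completes the proof of the main results of \cite{SST}. We add that, at the price of one integration by parts, (H2) can be dropped from the direct theorem.

\begin{proposition}\label{noH2}
Assume $\sigma^2>0$ and (H1), and let $\pi^*\in\Pi_x$ be any optimal strategy. Then the conclusions of Theorem \ref{direct} hold, with $\int_0^T|\Psi_t|dt<\infty$ a.s. in place of $\Psi\in\HH$.
\end{proposition}

\begin{proof}
Let $\xi=X_T^{\pi^*}+H$. The proof of \eqref{fatou} did not use (H2). For $\zeta_0=x+H$ it shows that $U'(\xi)(\zeta_0-\xi)$ is integrable. So is $U'(\xi)$, because
$$
U'(\xi)\le U'(\xi)|\zeta_0-\xi|+U'(\zeta_0-1).
$$
By (a), \eqref{alpha} still defines $\alpha,\beta,\gamma,\Lambda$. With $h=\sgn\Lambda$, integration by parts gives
$$
d(\alpha X^{0,h})-|\Lambda|\,dt=X^{0,h}_-d\alpha+\alpha_-h(\sigma\,dW+\eta\,dn)+h\gamma\eta\,dn,
$$
the differential of a local martingale. Replace the times $\tau_m$ in the proof of Proposition \ref{criterion} by their minima with a localizing sequence. Optional stopping and \eqref{fatou} give, for every $c>0$,
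$$
c\,\E\int_0^{\tau_m}|\Lambda|\,dt=c\,\E\big[U'(\xi)X^{0,h}_{\tau_m}\big]\le\E[U'(\xi)(\xi-\zeta_0)]<\infty .
$$
Hence $\Lambda=0$. The proof of Theorem \ref{direct} now applies with one change: $K$ is only a martingale, so \eqref{jumps}, (a) and (b) give $\int_0^T|q_t|dt<\infty$ a.s.
\end{proof}

\section{Pure jump model}

Suppose now that $\sigma\equiv0$, $\eta\ne0$ and $\mu/\eta<\nu$, and keep (H1). Since $U'$ maps $\R$ onto $(0,\infty)$, the equation $F(w,\pi)=0$ again has exactly one solution, which is now explicit:
\begin{equation}\label{Gpj}
G(w)=\frac{J(w)-\psi}{\eta},\qquad J(w)=(U')^{-1}\Big(U'(v)\Big(1-\frac{\mu}{\eta\nu}\Big)\Big)-v .
\end{equation}
Substituting $\Gamma=-U'(v)\mu/(\eta\nu)$ and $\pi\eta=J-\psi$ in the driver, we obtain
$$
g(w,G(w))=\frac12\frac{U'''(v)}{U''(v)}z^2-\Big(\psi+\frac{U'(v)}{U''(v)}\Big)\frac\mu\eta-\Big(\nu-\frac\mu\eta\Big)J(w).
$$
Thus \eqref{forward}--\eqref{backward} becomes the system (4.20)--(4.21) of \cite{SST}, and the following statement contains Theorem 4.1 of that paper.

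\begin{theorem}
Assume (H1), $\sigma\equiv0$, $\eta\ne0$ and $\mu/\eta<\nu$, and let $G$ be given by \eqref{Gpj}. If $\pi^*\in\Pi_x$ is optimal, then \eqref{forward}--\eqref{backward} has a solution with $\pi^*=G(\Theta)$ and $X=X^{\pi^*}$. Conversely, take a solution such that $U'(X+Y)$ is a martingale, $X_T+H$ satisfies (H2) and $G(\Theta)\in\Pi_x$. Then $G(\Theta)$ is optimal.
\end{theorem}

\begin{proof}
The assumptions on $\sigma$ entered the proofs of Section 3 in two places. One is the equivalence of $F(w,\pi)=0$ with $\pi=G(w)$, which holds for \eqref{Gpj}. The other is the admissibility of $G(\Theta)$ in Theorem \ref{converse}, which is now a hypothesis. The rest of those proofs is unchanged.
\end{proof}

\end{document}
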